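\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\expn}{\mathrm e}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{A priori error bounds for the reduction of unstable stochastic systems by windowed Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with model order reduction (MOR) of linear systems with multiplicative noise and zero initial state on a finite time interval. Stability is not assumed. The error bound of Redmann and Jamshidi for truncation based on time-limited Gramians contains covariance errors at the terminal time $T$. We show that the error of such a truncation can exceed the neglected Hankel singular values (HSVs) by an exponential factor, and we construct a different time-invariant reduced model that has an a priori bound. Let $\eta$ be the $\ell^2$-norm of the HSVs beyond the $r$th, and let $L$ be the logarithm of the ratio between the size of the Gramians and $\eta$. The new model is mean square stable and has order $\mathcal O(rLT/\delta)$. Its mean square output error on $[0,T-\delta]$ is at most $24\sqrt{L(\|A\|_2+9L/\delta)}\,\eta$ for controls of unit energy, where $A$ is the drift matrix. The noise enters only through the Gramians. The square root of $\|A\|_2$ is necessary, and the order $rL$ is necessary for models that do not increase the energy of the impulse response. We also obtain a bound on all of $[0,T]$ at a larger order, and a H\"older-type bound at order $r$.
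\end{abstract}

\section{Introduction}

Let $w=(w_1,\dots,w_q)^\top$ be a Wiener process with covariance matrix $\mathbf K$ with respect to a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. We study the system
\begin{subequations}\label{sys}
\begin{align}
dx(t)&=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\,dw_i(t),\qquad x(0)=0,\\
y(t)&=Cx(t),
\end{align}
\end{subequations}
with arbitrary $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Controls are adapted and satisfy $\|u\|_{L^2_T}^2=\E\int_0^T\|u(s)\|_2^2\,ds<\infty$. If $\mathbf K=\Gamma\Gamma^\top$ with $\Gamma$ of full column rank, then $w=\Gamma\tilde w$ for the standard Wiener process $\tilde w=\Gamma^+w$. The processes $w$ and $\tilde w$ therefore generate the same class of systems, and we assume $\mathbf K=I$ without loss of generality.

We look for a reduced order model (ROM) of the form \eqref{sys}, with constant coefficients and the same noise, whose output is close to $y$. Its order and its error should be known from the Gramians of \eqref{sys} before the ROM is computed.

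For mean square asymptotically stable systems, error bounds for Gramian-based MOR can be found in \cite{BH,BR,RP}. A bound by twice the sum of the neglected singular values holds for Gramians defined by matrix inequalities, but it fails for the usual ones \cite{BDR}. Unstable systems are treated in \cite{DR} by linear quadratic Gaussian balancing, which needs stabilizability and gives estimates of gap metric type. Time-limited Gramians \cite{GJ} exist without any such assumption. For deterministic systems, the error of the corresponding truncation is analyzed in \cite{RK,R20}. The $L^2_T$-bound in \cite{R20} is a multiple of the neglected HSVs. It contains a factor $\expn^{\mu T/2}$, where $\mu$ is the relative growth rate of the Gramians at time $T$, see \eqref{mu} below.

The closest earlier result is due to Redmann and Jamshidi \cite[Theorem 3.1]{RJ}, who introduced time-limited Gramians for \eqref{sys}. For the output $\bar y$ of the truncated system of order $r$, they prove
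\begin{equation}\label{RJbound}
\sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2\le\big(\trace(\Sigma_{T,2}\mathcal W)+\mathcal R_T\big)^{1/2}\|u\|_{L^2_T}.
\end{equation}
Here, $\Sigma_{T,2}$ contains either the neglected HSVs or the neglected eigenvalues of the reachability Gramian. The weight $\mathcal W$ involves two matrix equations that depend on the ROM and have to be solvable. The remainder $\mathcal R_T$ consists of weighted covariance errors of the ROM at time $T$. It is not estimated in terms of $\Sigma_{T,2}$.

In this paper, we remove both $\mathcal W$ and $\mathcal R_T$. This requires a change of the ROM. An example in Section \ref{sec:ex} shows that the error of truncation can be exponentially large in $T\|A\|_2$, at every reduced order, while the neglected HSVs stay bounded. We therefore multiply the impulse response by a smooth time window and reduce the result by a damped projection. Theorem \ref{thm:main} bounds the error on any interval $[0,\tau]$ with $\tau<T$ by the $\ell^2$-norm of the neglected HSVs of \cite{RJ}. The factor is explicit and grows like $\|A\|_2^{1/2}$, up to a logarithm of the relative accuracy. For fixed $\tau/T$, the order exceeds $r$ by at most a multiple of the same logarithm. The theorem also compares the new ROM with the best model of order $r$. Corollary \ref{cor:full} covers the whole interval $[0,T]$, with order and error polynomial in $\mu$. Theorem \ref{thm:r} keeps the order $r$ and gives a fractional power of the neglected HSVs. All three results bound the second moment of the error.

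Several ingredients are known. Balancing is interpreted as a proper orthogonal decomposition (POD) in the observability inner product in \cite{Row}. Time weights in Gramians and exponential shifts appear, e.g., in \cite{TS} and \cite{YCAX}. Our damping term is of Galerkin/least-squares type \cite{HFH,PWD}, and the window is a classical iterated convolution \cite[Section 1.3]{Hor}. A logarithmic increase of the rank is also used in \cite{KLMMS} for the structured approximation of positive semidefinite Toeplitz matrices.

\section{MOR based on windowed Gramians}

\subsection{Gramians and dominant subspaces}

Let $\Phi$ be the fundamental solution, i.e., $d\Phi=A\Phi\,dt+\sum_iN_i\Phi\,dw_i$ and $\Phi(0)=I$. We call $h(t)=C\Phi(t)B$ the impulse response. The Gramians of \cite{RJ} are
\[
P_T=\int_0^TF(t)\,dt,\qquad Q_T=\int_0^TG(t)\,dt,
\]
where $F(t)=\E[\Phi(t)BB^\top\Phi(t)^\top]$ and $G(t)=\E[\Phi(t)^\top C^\top C\Phi(t)]$. With $\mathcal L(Z)=AZ+ZA^\top+\sum_iN_iZN_i^\top$, Ito's formula gives $\E[\Phi(t)Z\Phi(t)^\top]=\expn^{t\mathcal L}(Z)$ for every matrix $Z$. Taking adjoints in the Frobenius inner product yields $G(t)=\expn^{t\mathcal L^*}(C^\top C)$, that is,
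\begin{equation}\label{odeG}
\dot G=A^\top G+GA+\sum_{i=1}^qN_i^\top GN_i,\qquad G(0)=C^\top C.
\end{equation}
The HSVs $\sigma_1\ge\dots\ge\sigma_n\ge0$ are the square roots of the eigenvalues of $P_TQ_T$. The Gramians may be singular. We set
\begin{equation}\label{etaM}
\eta_r=\Big(\sum_{k>r}\sigma_k^2\Big)^{1/2},\qquad M=\big(\|Q_T\|_2\trace P_T\big)^{1/2},
\end{equation}
so that $\eta_0^2=\trace(P_TQ_T)\le M^2$.

Our dominant subspaces consist of functions of time. Let $\Phi'$ be the fundamental solution for an independent copy of $w$, defined on a probability space $\Omega'$, and let $\cH=L^2([0,T]\times\Omega';\R^p)$. We regard a bounded measurable function $f:[0,T]\to\R^n$ as the element $s\mapsto C\Phi'(s)f(s)$ of $\cH$. The inner product of $\cH$, with norm $\|\cdot\|$, then reads
\[
\langle f,g\rangle=\int_0^Tf(s)^\top G(s)g(s)\,ds.
\]
Let $\mathcal D$ be the space of smooth $f$ with $f(T)=0$, and let $\cA f=Af+\frac{d}{ds}f$. Different functions may represent the same element of $\cH$. For that reason, $\cA$, $N_i$ and point evaluations are always applied to functions, before passing to $\cH$. Integrating $\frac d{ds}(f^\top Gf)$ and using \eqref{odeG}, we find
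\begin{equation}\label{energy}
2\langle f,\cA f\rangle+\sum_{i=1}^q\|N_if\|^2=-\|Cf(0)\|_2^2,\qquad f\in\mathcal D.
\end{equation}
The matrix $G(T)$ does not occur in this identity because $f(T)=0$. This is what will remove the terminal terms.

For a family $Y=(Y_1,\dots,Y_m)$ of Hilbert space valued processes, we write
\[
\tn Y^2=\sum_{j=1}^m\E\int_0^T\|Y_j(t)\|^2dt.
\]
If an $\cH$-valued family is multiplied by a scalar function $\psi(t,s)$, its norm grows at most by the factor $\sup|\psi|$.

Let $b_j$ be the columns of $B$ and $\xi_j(t)=\Phi(t)b_j$. We view $\xi_j(t)$ as a function that is constant in $s$. On such functions, the inner product is $v^\top Q_T\tilde v$. By diagonalizing $Q_T^{1/2}P_TQ_T^{1/2}$, we obtain $Q_T$-orthonormal vectors $v_k$, one for each $\sigma_k>0$, such that the components $\xi^{\mathcal I}=\sum_{k\in\mathcal I,\,\sigma_k>0}\langle\xi,v_k\rangle v_k$ satisfy
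\begin{equation}\label{KL}
\tn{\xi^{\mathcal I}}^2=\sum_{k\in\mathcal I}\sigma_k^2\quad\text{for }\mathcal I\subset\{1,\dots,n\},\qquad \tn{\xi-\xi^{\{1,\dots,r\}}}=\eta_r,\qquad\tn\xi=\eta_0.
\end{equation}

Given an integer $L\ge2$ and $\beta>0$, we call $\phi\in C^\infty([0,\infty))$ an \emph{$(L,\beta)$-window} if $\phi=0$ on $[T,\infty)$ and $|\phi^{(l)}|\le\beta^l$ for $l=0,\dots,L$. The windowed states and the \emph{windowed Gramian} are
\[
X_j(t)=\phi(t+\cdot)\,\xi_j(t)\in\mathcal D,\qquad\mathcal Pf=\sum_{j=1}^m\E\int_0^T\langle X_j(t),f\rangle X_j(t)\,dt.
\]
The operator $\mathcal P$ on $\cH$ is positive semidefinite and of trace class. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues and $f_k$ associated orthonormal eigenvectors. For $\lambda_k>0$, we represent $f_k$ by the function
\begin{equation}\label{fk}
f_k(s)=\frac1{\lambda_k}\sum_{j=1}^m\E\int_0^T\langle X_j(t),f_k\rangle\,\phi(t+s)\,\xi_j(t)\,dt,
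\end{equation}
which belongs to $\mathcal D$.

Fix an order $R$. If fewer than $R$ eigenvalues are positive, we lower $R$ to their number. Let $\cV z=\sum_{k\le R}z_kf_k$ for $z\in\R^R$. As a map into $\cH$, $\cV$ is an isometry. We set $\pi=\cV\cV^*$ and $\pi^\perp=I-\pi$. The optimality of POD (the Schmidt--Eckart--Young theorem) states that
\begin{equation}\label{pod}
\theta_R:=\Big(\sum_{k>R}\lambda_k\Big)^{1/2}=\tn{\pi^\perp X}\le\tn{X-Y}
\end{equation}
whenever all $Y_j$ take values in one deterministic subspace of $\cH$ of dimension at most $R$.

The next lemma provides a window whose translates are close to spaces of small dimension.

\begin{lem}\label{lem:window}
Let $0<\tau<T$, $\delta=T-\tau$, $L\ge2$ and $\kappa_l=\min\{l^2,L\}$. There is an $(L,9L/\delta)$-window $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[0,\tau]$ that has the following property. For each $l=1,\dots,L$, there is a function $\chi_l$ on $[0,T]^2$ such that
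\begin{itemize}
\item[(i)] $|\chi(t+s)-\chi_l(t,s)|\le4^{-l}$, and $\chi_l(t,s)=0$ if $t+s\ge T$;
\item[(ii)] the functions $\chi_l(t,\cdot)$, $t\in[0,T]$, span a space of dimension at most $100\kappa_lT/\delta$.
\end{itemize}
\end{lem}

\begin{proof}
The numbers $a_i=\delta/(3\kappa_i)$ satisfy $\sum_{i=1}^La_i\le\frac\delta3\sum_{i=1}^L(i^{-2}+L^{-1})<\delta$. Choose smooth unimodal probability densities $\varrho_i$ supported in $[0,a_i]$ and bounded by $3/(2a_i)$. Then $\|\varrho_i'\|_{L^1}\le3/a_i$. The function $\chi=1_{(-\infty,\tau]}*\varrho_1*\dots*\varrho_L$ takes values in $[0,1]$, equals $1$ up to $\tau$ and vanishes from $T$ on. Placing one derivative on each of $\varrho_1,\dots,\varrho_l$ gives
\[
|\chi^{(l)}|\le\prod_{i=1}^l\frac3{a_i}\le(9\kappa_l/\delta)^l,\qquad l=1,\dots,L.
\]
Divide $[0,T]$ into $\lceil99\kappa_lT/(l\delta)\rceil$ intervals of equal length. Since $\kappa_l\ge l$, there are at most $100\kappa_lT/(l\delta)$ of them. Let $t^+$ be the right endpoint of the interval containing $t$, and set
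\[
\chi_l(t,s)=\sum_{i=0}^{l-1}\chi^{(i)}(t^++s)\frac{(t-t^+)^i}{i!}.
\]
Each interval contributes $l$ functions of $s$, which proves (ii). The sum vanishes for $t+s\ge T$ because $t^+\ge t$. Finally, $t^+-t\le l\delta/(99\kappa_l)$, so the Taylor remainder is at most $(l/11)^l/l!\le(\expn/11)^l\le4^{-l}$.
\end{proof}

\subsection{Reduced order modeling by damped projection}

Given an $(L,\beta)$-window and an order $R$, we define
\[
D=\pi^\perp\cA\cV:\R^R\to\cH,\qquad\omega=30L(\|A\|_2+\beta).
\]
The ROM is the system of the form \eqref{sys} with the matrices
\begin{equation}\label{rom}
\begin{aligned}
\hat A&=\cV^*\cA\cV-\omega^{-1}D^*D,&\qquad\hat N_i&=\cV^*N_i\cV,\\
\hat B&=\big(\cV^*X_1(0),\dots,\cV^*X_m(0)\big),&\hat C&=\big(Cf_1(0),\dots,Cf_R(0)\big).
\end{aligned}
\end{equation}
Its fundamental solution, impulse response and output are denoted by $\hat\Phi$, $\hat h$ and $\hat y$. The second term in $\hat A$ damps those directions that the drift moves out of the dominant subspace.

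\begin{prop}\label{prop:stab}
The ROM \eqref{rom} is mean square stable in the sense that $\E\|\hat\Phi(t)z\|_2^2\le\|z\|_2^2$ for all $t\ge0$ and $z\in\R^R$. Moreover,
\begin{equation}\label{noenergy}
\E\int_0^\infty\|\hat h(t)\|_F^2\,dt\le\E\int_0^T\|h(t)\|_F^2\,dt.
\end{equation}
\end{prop}

\begin{proof}
Identity \eqref{energy} with $f=\cV z$ shows that $\hat A+\hat A^\top+\sum_i\hat N_i^\top\hat N_i\le-\hat C^\top\hat C$. By Ito's formula,
\[
\E\|\hat\Phi(t)z\|_2^2+\E\int_0^t\|\hat C\hat\Phi(s)z\|_2^2\,ds\le\|z\|_2^2.
\]
We apply this to the columns of $\hat B$. Since $|\phi|\le1$, we have $\|\hat B\|_F^2\le\trace(B^\top Q_TB)$, and this trace is the right-hand side of \eqref{noenergy}.
\end{proof}

\begin{remark}
The eigenvalue problem behind \eqref{rom} is deterministic and involves only the covariance functions that define $P_T$ and $Q_T$, since
\[
(\mathcal Pf)(s)=\int_0^T\!\!\int_0^T\phi(t+s)\,\phi(t+s')\,F(t)G(s')f(s')\,dt\,ds'.
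\]
With $\phi$ replaced by $1$, it becomes the eigenvalue problem for $P_TQ_T$. We assume that it is solved exactly and do not analyze its discretization.
\end{remark}

\section{Output error bounds}

For any system of the form \eqref{sys} with impulse response $\hat h$ and output $\hat y$, let
\[
\varepsilon_\tau(\hat h)=\Big(\E\int_0^\tau\|h(t)-\hat h(t)\|_F^2\,dt\Big)^{1/2}.
\]
By variation of constants,
\[
y(t)-\hat y(t)=\int_0^t\big[C\Phi(t)\Phi(s)^{-1}B-\hat C\hat\Phi(t)\hat\Phi(s)^{-1}\hat B\big]u(s)\,ds.
\]
The matrix in brackets is independent of $\mathcal F_s$ and is distributed like $(h-\hat h)(t-s)$. Minkowski's inequality and the Cauchy--Schwarz inequality in $s$ therefore give
\begin{equation}\label{output}
\sup_{t\in[0,\tau]}\big(\E\|y(t)-\hat y(t)\|_2^2\big)^{1/2}\le\varepsilon_\tau(\hat h)\,\|u\|_{L^2_\tau}.
\end{equation}
The proof in \cite{RJ} shows that the factor in \eqref{RJbound} equals $\varepsilon_T(\bar h)$, where $\bar h$ is the impulse response of the truncated system. We now bound the corresponding quantity for \eqref{rom} a priori.

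Throughout this section, \eqref{sys} is arbitrary, $1\le r\le n$, $\eta>0$, and $L$ is an integer with
\begin{equation}\label{defL}
L\ge2,\qquad\expn^{-L}M\le\eta.
\end{equation}

\begin{thm}\label{thm:main}
Let $0<\tau<T$ and $\delta=T-\tau$. Suppose that one of the following conditions holds.
\begin{itemize}
\item[(a)] We have $\eta_r\le\eta$, and
\[
R=\Big\lfloor\frac{100\,T}\delta\sum_{k=1}^r\min\{L,d_k^2\}\Big\rfloor,\qquad d_k=\big\lceil\ln(\expn+\sqrt r\,\sigma_k/\eta)\big\rceil.
\]
\item[(b)] Some system of the form \eqref{sys} of order $r$ has an impulse response $h_*$ with $\sqrt T\,\varepsilon_T(h_*)\le\eta$, and $R=\lfloor100\,rLT/\delta\rfloor$.
\end{itemize}
Then the ROM \eqref{rom} for the window $\chi$ of Lemma \ref{lem:window} has order at most $100\,rLT/\delta$, is mean square stable, satisfies \eqref{noenergy}, and
\begin{equation}\label{mainbound}
\varepsilon_\tau(\hat h)\le24\sqrt{L\big(\|A\|_2+9L/\delta\big)}\;\eta.
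\end{equation}
Consequently, for all adapted controls,
\[
\sup_{t\in[0,\tau]}\big(\E\|y(t)-\hat y(t)\|_2^2\big)^{1/2}\le24\sqrt{L\big(\|A\|_2+9L/\delta\big)}\;\eta\,\|u\|_{L^2_\tau}.
\]
\end{thm}

If $\eta_r>0$, we can take $\eta=\eta_r$ in (a). The order and the error are then determined by the HSVs, $\|A\|_2$, $M$ and the two horizons. Exponential growth of the system affects the factor in \eqref{mainbound} only through $\|A\|_2$ and $\ln M$.

Both truncation criteria of \cite{RJ} are covered. Indeed, $\sigma_k^2$ is at most $\|Q_T\|_2$ times the $k$th eigenvalue of $P_T$. Hence $\eta_r^2\le\|Q_T\|_2\trace\Sigma_{T,2}$ if $\Sigma_{T,2}$ contains the neglected eigenvalues of $P_T$. Part (b) is a quasi-optimality statement. It compares \eqref{rom} with every model of order $r$, in particular with the two truncated models in \eqref{RJbound}.

\begin{remark}
For algebraically decaying HSVs, the logarithm disappears from the order. If $\sigma_k\le ck^{-\alpha}$ with $\alpha>1/2$, then $\eta=cr^{1/2-\alpha}/\sqrt{2\alpha-1}$ is admissible in (a), and $d_k\le c_\alpha+\alpha\ln(r/k)$. Since $\sum_{k\le r}\ln^2(r/k)\le2r$, we obtain $R\le C_\alpha\,rT/\delta$, where $c_\alpha$ and $C_\alpha$ depend only on $\alpha$.
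\end{remark}

To reach the terminal time with the same HSVs, let $\mu>0$ satisfy
\begin{equation}\label{mu}
F(T)\le\mu P_T,\qquad G(T)\le\mu Q_T.
\end{equation}
Such a number always exists, since $\ker P_T\subset\ker F(T)$ and $\ker Q_T\subset\ker G(T)$ by continuity. In the deterministic setting of \cite[Corollary 2.3]{R20}, the smallest such $\mu$ gives the factor $\expn^{\mu T/2}$ mentioned in the introduction.

\begin{cor}\label{cor:full}
If $\eta_r\le\eta$ and \eqref{mu} holds, there is a mean square stable ROM of order at most $100(1+\mu T)rL$ with
\[
\varepsilon_T(\hat h)\le66\sqrt{L\big(\|A\|_2+9\mu L\big)}\;\eta.
\]
\end{cor}

If the order must not exceed $r$, we use a decaying window and undo the decay afterwards. The resulting ROM need not be stable.

\begin{thm}\label{thm:r}
Let $0<\tau<T$, $\delta=T-\tau$, $\eta_r\le\eta\le\eta_0$ and $\nu=\tau^{-1}\ln(\eta_0/\eta)$. Construct \eqref{rom} with $R=r$, $\phi(t)=\expn^{-\nu t}\chi(t)$ and $\beta=9L/\delta+L/\tau$, and replace $\hat A$ by $\hat A+\nu I$. The impulse response $\hat h_\nu$ of this ROM of order at most $r$ satisfies
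\[
\varepsilon_t(\hat h_\nu)\le19\sqrt{L\big(\|A\|_2+\beta\big)}\;\eta^{1-t/\tau}\,\eta_0^{t/\tau}\qquad\text{for all }t\in[0,\tau].
\]
\end{thm}

In particular, the loss $(\eta_0/\eta)^{t/\tau}$ is at most $\expn$ for $t\le\tau/L$.

The proofs rest on an error bound for general windows. It uses the following version of the classical inequalities of Landau--Kolmogorov type.

\begin{lem}\label{lem:interp}
Let $g$ be a $C^L$-function on $[0,\infty)$ with values in a real Hilbert space. Let $\Lambda>0$, $\vartheta\ge0$ and $\gamma\in\{2,\infty\}$. Suppose that $\|g\|_{L^\gamma}\le\vartheta$ and $\|g^{(L)}\|_{L^\gamma}\le(\expn\Lambda)^L\vartheta$. Then
\[
\|g'(0)\|\le30L\Lambda\vartheta\quad\text{if }\gamma=\infty,\qquad\|g(0)\|^2\le30L\Lambda\vartheta^2\quad\text{if }\gamma=2.
\]
\end{lem}

\begin{proof}
Let $\ell=L/(\expn^2\Lambda)$, and let $\tilde g$ be the Taylor polynomial of $g$ at $0$ of degree $L-1$. The remainder is the convolution of $g^{(L)}$ with $\rho^{L-1}/(L-1)!$. By Young's inequality, its norm in $L^\gamma(0,\ell)$ is at most $(\expn\Lambda\ell)^L\vartheta/L!\le\vartheta$. Thus $\|\tilde g\|_{L^\gamma(0,\ell)}\le2\vartheta$.

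Let $\gamma=\infty$. Markov's inequality \cite[Section 5.1]{BE} states that $\max|\psi'|\le(2k^2/\ell)\max|\psi|$ on $[0,\ell]$ for real polynomials $\psi$ of degree at most $k$. Applied to the inner products of $\tilde g$ with unit vectors, it gives $\|g'(0)\|\le4L^2\vartheta/\ell$.

Let $\gamma=2$. The $k$th orthonormal Legendre polynomial on $[0,\ell]$ has squared value $(2k+1)/\ell$ at $0$. Expanding $\tilde g$ yields $\|g(0)\|^2\le(L^2/\ell)\|\tilde g\|^2_{L^2(0,\ell)}\le4L^2\vartheta^2/\ell$.

In both cases, the claim follows from $4L^2/\ell=4\expn^2L\Lambda\le30L\Lambda$.
\end{proof}

\begin{prop}\label{prop:window}
Let $\phi$ be an $(L,\beta)$-window and $\vartheta\ge\max\{\theta_R,\expn^{-L}M\}$. Then the ROM \eqref{rom} satisfies
\[
\E\int_0^T\|\phi(t)h(t)-\hat h(t)\|_F^2\,dt\le90L\big(\|A\|_2+\beta\big)\vartheta^2.
\]
\end{prop}

\begin{proof}
\emph{Step 1: energy estimate.} Fix $j$. Let $z(t)=\hat\Phi(t)\cV^*X_j(0)$ and $\Delta(t)=X_j(t)-\cV z(t)\in\mathcal D$. Then $C\Delta(t)(0)$ is the $j$th column of $\phi(t)h(t)-\hat h(t)$, and $\Delta(0)=\pi^\perp X_j(0)$ in $\cH$. Since $\partial_t\phi(t+s)=\partial_s\phi(t+s)$, we have
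\[
dX_j=\cA X_j\,dt+\sum_{i=1}^qN_iX_j\,dw_i
\]
at every $s\in[0,T]$. As elements of $\cH$, the drift and the diffusion coefficients of $\Delta$ are therefore
\begin{align*}
\cA X_j-\cV\hat Az&=\cA\Delta+Dz+\omega^{-1}\cV D^*Dz,\\
N_iX_j-\cV\hat N_iz&=\pi N_i\Delta+\pi^\perp N_iX_j.
\end{align*}
The two terms in the second line are orthogonal. Moreover, $\langle\Delta,Dz\rangle=\langle\pi^\perp X_j,Dz\rangle$ and $\cV^*\Delta=\cV^*X_j-z$. We apply Ito's formula to $\Delta(t)(s)^\top G(s)\Delta(t)(s)$, take expectations and integrate over $s$. With $Z_j=\pi^\perp X_j+\omega^{-1}D\cV^*X_j$, this gives
\begin{align*}
\frac d{dt}\E\|\Delta\|^2&\le\E\Big[2\langle\Delta,\cA\Delta\rangle+\sum_i\|N_i\Delta\|^2+\sum_i\|\pi^\perp N_iX_j\|^2+2\langle Z_j,Dz\rangle-\frac2\omega\|Dz\|^2\Big]\\
&\le\E\Big[-\|C\Delta(t)(0)\|_2^2+\sum_i\|\pi^\perp N_iX_j\|^2+\frac\omega2\|Z_j\|^2\Big].
\end{align*}
In the last step, we used \eqref{energy} and completed the square. Integrating over $[0,T]$ and summing over $j$, we obtain
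\begin{equation}\label{step1}
\E\int_0^T\|\phi h-\hat h\|_F^2\,dt\le\mathcal E+\frac\omega2\big(\theta_R+\omega^{-1}\tn{D\cV^*X}\big)^2,
\end{equation}
where $\mathcal E=\sum_j\|\pi^\perp X_j(0)\|^2+\sum_i\tn{\pi^\perp N_iX}^2$.

\emph{Step 2: the damping term.} The scalar families $c_k=\lambda_k^{-1/2}\langle X,f_k\rangle$, $k\le R$, are orthonormal with respect to $\tn\cdot$. Applying $\cA$ to \eqref{fk} and projecting shows that
\[
\sqrt{\lambda_k}\,\pi^\perp\cA f_k=\sum_j\E\int_0^Tc_{k,j}(t)\,\pi^\perp\cA X_j(t)\,dt.
\]
These vectors are thus the Fourier coefficients of $\pi^\perp\cA X$ with respect to $(c_k)$. Since $D\cV^*X=\sum_{k\le R}c_k\sqrt{\lambda_k}\,\pi^\perp\cA f_k$, Bessel's inequality yields
\begin{equation}\label{step2}
\tn{D\cV^*X}\le\tn{\pi^\perp\cA X}.
\end{equation}

\emph{Step 3: bounds for $\mathcal E$ and $\tn{\pi^\perp\cA X}$.} Let $\Lambda=\|A\|_2+\beta$, so that $\omega=30L\Lambda$. For $l=0,\dots,L$, define linear maps $J_l(t):\R^n\to\cH$ by
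\[
J_l(t)v=\pi^\perp\cA^l[\phi(t+\cdot)v]=\pi^\perp\sum_{k=0}^l\binom lk\phi^{(k)}(t+\cdot)A^{l-k}v.
\]
They vanish for $t\ge T$ and satisfy $\|J_l(t)v\|\le\Lambda^l\|Q_T\|_2^{1/2}\|v\|_2$. Hence
\begin{equation}\label{J}
\tn{J_0\xi}=\theta_R\le\vartheta,\qquad\tn{J_L\xi}\le\Lambda^LM\le(\expn\Lambda)^L\vartheta.
\end{equation}
For $\rho\ge0$, consider
\begin{align*}
g_1(\rho)&=\big(J_0(t+\rho)\expn^{A\rho}\xi_j(t)\big)_{j,t},\\
g_2(\rho)&=\Big(\big(J_0(\rho)\expn^{A\rho}b_j\big)_j,\ \big(J_0(t+\rho)\expn^{A\rho}N_i\xi_j(t)\big)_{i,j,t}\Big).
\end{align*}
The function $g_1$ takes values in the Hilbert space with norm $\tn\cdot$. The function $g_2$ takes values in the orthogonal sum of $\cH^m$ and $q$ copies of that space. Both are smooth, and their $l$th derivatives are obtained by replacing $J_0$ by $J_l$. In particular,
\[
\|g_1'(0)\|=\tn{\pi^\perp\cA X},\qquad\|g_2(0)\|^2=\mathcal E.
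\]
Since $\expn^{A\rho}\xi_j(t)=\E[\xi_j(t+\rho)\,|\,\mathcal F_t]$ and $J_l$ vanishes from $T$ on, Jensen's inequality gives
\[
\sup_{\rho\ge0}\|g_1^{(l)}(\rho)\|\le\tn{J_l\xi}.
\]
Next, we use $\xi_j(t)=\expn^{At}b_j+\sum_i\int_0^t\expn^{A(t-t')}N_i\xi_j(t')\,dw_i(t')$. By Ito's isometry,
\[
\E\|J_l(t)\xi_j(t)\|^2=\|J_l(t)\expn^{At}b_j\|^2+\sum_i\E\int_0^t\|J_l(t)\expn^{A(t-t')}N_i\xi_j(t')\|^2dt'.
\]
We sum over $j$, integrate over $t\ge0$ and substitute $\rho=t-t'$ in the last term. The result is
\[
\int_0^\infty\|g_2^{(l)}(\rho)\|^2d\rho=\tn{J_l\xi}^2.
\]
By \eqref{J}, Lemma \ref{lem:interp} applies to $g_1$ with $\gamma=\infty$ and to $g_2$ with $\gamma=2$. It yields $\tn{\pi^\perp\cA X}\le\omega\vartheta$ and $\mathcal E\le\omega\vartheta^2$. Together with \eqref{step2}, this bounds the right-hand side of \eqref{step1} by $3\omega\vartheta^2$.
\end{proof}

It remains to estimate $\theta_R$ by the time-limited HSVs.

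\begin{proof}[Proof of Theorem \ref{thm:main}]
Stability and \eqref{noenergy} follow from Proposition \ref{prop:stab}. We show that $\theta_R\le\frac52\eta$ in both cases. Proposition \ref{prop:window} with $\vartheta=\frac52\eta$ then gives \eqref{mainbound}, because $\frac52\sqrt{90}<24$. The output bound follows from \eqref{output}.

(a) Let $l_k=\min\{L,d_k\}$ and $\mathcal I_l=\{k\le r:l_k=l\}$. Define
\[
Y(t)=\sum_{l=1}^L\chi_l(t,\cdot)\,\xi^{\mathcal I_l}(t).
\]
This family takes values in the span of the functions $\chi_{l_k}(t,\cdot)v_k$ with $k\le r$ and $t\in[0,T]$. Since $\kappa_{l_k}=\min\{L,d_k^2\}$, Lemma \ref{lem:window}(ii) shows that the span has dimension at most $R$. By \eqref{pod}, \eqref{KL}, Lemma \ref{lem:window}(i) and the Cauchy--Schwarz inequality,
\[
\theta_R\le\eta_r+\sum_{l=1}^L4^{-l}\tn{\xi^{\mathcal I_l}}\le\eta+\Big(\sum_{l\ge1}(\expn/4)^{2l}\Big)^{1/2}\Big(\sum_{k=1}^r\expn^{-2l_k}\sigma_k^2\Big)^{1/2}.
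\]
The geometric series is smaller than $1$. Furthermore, $\expn^{-2l_k}\sigma_k^2\le\eta^2/r+\expn^{-2L}\sigma_k^2$. By \eqref{defL} and $\eta_0\le M$, the last sum is at most $2\eta^2$. Thus $\theta_R\le(1+\sqrt2)\eta\le\frac52\eta$.

(b) We mark the data of the comparison system by a star. Let $\xi_j^*(t)\in\cH$ be the element $s\mapsto C_*\Phi_*'(s)\Phi_*(t)b_{*,j}$, where $\Phi_*'$ is driven by the same copy of $w$ as $\Phi'$. All these elements lie in one subspace of dimension at most $r$. The Wiener increments are independent and stationary, so the pair $(\Phi'(s)\Phi(t),\Phi_*'(s)\Phi_*(t))$ has the law of $(\Phi(s+t),\Phi_*(s+t))$. Hence, for bounded measurable $\psi$,
\begin{equation}\label{hankel}
\tn{\psi\,(\xi-\xi^*)}^2=\int_0^T\!\!\int_0^T\psi(t,s)^2\,\E\|(h-h_*)(s+t)\|_F^2\,ds\,dt.
\end{equation}
The family $Y=\chi_L\xi^*$ takes values in a subspace of dimension at most $R$. The function $\chi_L$ is bounded by $17/16$ and vanishes for $s+t\ge T$. Therefore
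\[
\theta_R\le\tn{X-\chi_L\xi}+\tn{\chi_L(\xi-\xi^*)}\le4^{-L}\eta_0+\tfrac{17}{16}\sqrt T\,\varepsilon_T(h_*)\le\tfrac52\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
For $s\ge0$, the operator $\expn^{s\mathcal L}$ preserves the order of symmetric matrices. Thus
\[
\frac d{ds}P_{T+s}=\expn^{s\mathcal L}(F(T))\le\mu\,\expn^{s\mathcal L}(P_T)=\mu\int_s^{T+s}F(t)\,dt\le\mu P_{T+s}.
\]
It follows that $P_{T+1/\mu}\le\expn P_T$, and likewise $Q_{T+1/\mu}\le\expn Q_T$. The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Passing from $T$ to $T+1/\mu$ therefore increases each HSV, and also $M$, at most by the factor $\expn$. We apply Theorem \ref{thm:main}(a) with $(T+1/\mu,\,T,\,\expn\eta)$ in place of $(T,\tau,\eta)$ and with the same $L$. The claim follows since $24\expn<66$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:r}]
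By \eqref{defL}, we have $0\le\nu\le L/\tau$. Leibniz' rule shows that $\phi$ is an $(L,\beta)$-window. The family $Y(t)=\expn^{-\nu(t+\cdot)}\xi^{\{1,\dots,r\}}(t)$ takes values in the span of the functions $s\mapsto\expn^{-\nu s}v_k$, $k\le r$. Moreover,
\[
X-Y=\expn^{-\nu(t+s)}\Big[\big(\chi(t+s)-1\big)\xi+\big(\xi-\xi^{\{1,\dots,r\}}\big)\Big].
\]
Since $\chi=1$ on $[0,\tau]$, \eqref{pod} and \eqref{KL} give $\theta_r\le\expn^{-\nu\tau}\eta_0+\eta_r\le2\eta$. The shift of $\hat A$ leads to $\hat h_\nu(t)=\expn^{\nu t}\hat h(t)$, so that $h-\hat h_\nu=\expn^{\nu t}(\phi h-\hat h)$ on $[0,\tau]$. Proposition \ref{prop:window} with $\vartheta=2\eta$ concludes the proof, because $2\sqrt{90}<19$ and $\expn^{\nu t}=(\eta_0/\eta)^{t/\tau}$.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

The quantity $\eta_r$ is a natural measure of reducibility. For every system of order $r$, the optimality of POD gives $\eta_r\le\tn{\xi-\xi^*}$. By \eqref{hankel} with $\psi=1$, this implies $\varepsilon_{2T}(h_*)\ge\eta_r/\sqrt T$. Below, we examine the other features of Theorem \ref{thm:main}. In all examples, $T=1$, $\tau=1/2$ and $N_i=0$.

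\subsection{Relevance of the modified reduced model}

The truncated models in \eqref{RJbound} do not satisfy a bound of the type \eqref{mainbound}, even if their order is increased.

\begin{prop}
For all sufficiently large $a$ and every $n\ge2$, there is a system of order $n$ with $\|A\|_2=a$, $P_T=Q_T>0$, $\sigma_1\sim\expn^{a/5}/(2a)$ as $a\to\infty$, and $\sigma_k\le2$ for $k\ge2$, which has the following property. For every $1\le r<n$ and for both truncation methods of \cite{RJ}, there is a control with $\|u\|_{L^2_T}=1$ and $\|y(1/2)-\bar y(1/2)\|_2\ge\expn^{a/4}$.
\end{prop}

\begin{proof}
Let $A=\diag(a,0,\dots,0)$, and let $B=C^\top$ be block diagonal with blocks $(\expn^{-9a/10},1)^\top$ and $\sqrt2I_{n-2}$. Then $P_T=Q_T$ is block diagonal. Its blocks are a positive definite $2\times2$ matrix $(p_{ik})$ and $2I_{n-2}$, where
\[
p_{11}\sim\expn^{a/5}/(2a),\qquad p_{12}\sim\expn^{a/10}/a,\qquad p_{22}=1.
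\]
The eigenvalues of the first block are $\sigma_1\in[p_{11},p_{11}+1]$ and a number in $(0,1]$. The positive unit eigenvector $(\zeta_1,\zeta_2)$ for $\sigma_1$ satisfies $\zeta_2/\zeta_1=p_{12}/(\sigma_1-1)\sim2\expn^{-a/10}$.

Since the Gramians coincide, both methods project orthogonally onto dominant eigenvectors. For $1\le r<n$, they keep exactly one eigenvector of the first block. The upper left entry of $\bar h(t)$ is therefore
\[
(\expn^{-9a/10}\zeta_1+\zeta_2)^2\,\expn^{a(1-\zeta_2^2)t}=(4+o(1))\,\expn^{a(t-1/5)},
\]
uniformly on $[0,1]$. The same entry of $h(t)$ is $1+\expn^{a(t-9/5)}\le2$. The $L^2(0,1/2)$-norm of the difference is asymptotic to $4\expn^{3a/10}/\sqrt{2a}$, which exceeds $\expn^{a/4}$ for large $a$. This value is attained in the first output component if the normalized, time-reversed difference is used as the first input and all other inputs vanish.
\end{proof}

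For this example, Theorem \ref{thm:main} applies with $r=1$, $\eta=2\sqrt n$ and $L=\mathcal O(a)$. If $n=\lceil a^2\rceil$, it guarantees an error $\mathcal O(a^2)$ at order $\mathcal O(a)$, whereas every truncation of order $1\le r<n$ has an error of at least $\expn^{a/4}$.

\subsection{Relevance of $\|A\|_2$ and $L$}

Let $A=-aI_n$ with $a\ge1$, $B=C=I_n$ and $r\le n/2$. All HSVs equal $(1-\expn^{-2a})/(2a)$, and $M\le\sqrt2\,\eta_r$. Hence \eqref{mainbound} holds with $\eta=\eta_r$ and $L=2$, and its right-hand side is $\mathcal O(\sqrt a\,\eta_r)$. On the other hand, the impulse response of any model of order at most $n/2$ has rank at most $n/2$, so that
\[
\varepsilon_{1/2}(\hat h)^2\ge\frac n2\int_0^{1/2}\expn^{-2at}\,dt\ge\frac n{8a}\ge\frac a2\,\eta_r^2.
\]
For $n$ large compared with $r$, the bound \eqref{mainbound} is thus attained up to an absolute constant. In particular, the power of $\|A\|_2$ cannot be lowered.

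Finally, the order $rL$ cannot be lowered in general if \eqref{noenergy} is to be kept.

\begin{prop}
Let $A=aI_r$ with $a\ge1$ and $B=C=I_r$. If a system of the form \eqref{sys} of order $R$ satisfies \eqref{noenergy} and $\varepsilon_{1/2}(\hat h)\le\sqrt r\,\expn^{-a}$, then $R\ge r\,(a-\ln(5a))/\ln24$.
\end{prop}

\begin{proof}
By Jensen's inequality, $\E\hat h(t)=\hat C\expn^{\hat At}\hat B$ satisfies both assumptions as well. We may therefore assume that the model is deterministic and minimal. Then $\hat A$ is Hurwitz by \eqref{noenergy}. Let $\hat H(\zeta)=\hat C(\zeta I-\hat A)^{-1}\hat B$. For $\operatorname{Re}\zeta\ge4a$, we split the Laplace integral of $h-\hat h$ at $1/2$ and use $\int_0^\infty\|\hat h\|_F^2\,dt\le r\expn^{2a}/(2a)$. This gives
\[
\big\|(\zeta-a)^{-1}I-\hat H(\zeta)\big\|_F\le\sqrt r\Big(\frac{\expn^{-a}}{\sqrt{8a}}+\frac{\expn^{-3a/2}}{3a}+\frac{\expn^{-a}}{4a}\Big)\le\sqrt r\,\expn^{-a}.
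\]
The function $\psi(\zeta)=\det(I-(\zeta-a)\hat H(\zeta))$ has $\psi(a)=1$. Since $|\det Z|\le(\|Z\|_F/\sqrt r)^r$ for $r\times r$ matrices $Z$, we have $|\psi|\le(5a\expn^{-a})^r$ on the circle $|\zeta-5a|=a$. The product
\[
\psi(\zeta)\det(\zeta I-\hat A)=\det\big(\zeta I-\hat A-(\zeta-a)\hat B\hat C\big)
\]
is a polynomial of degree at most $R$. We divide it by $(\zeta-5a)^R$ and apply the maximum principle outside the circle. This shows that its modulus at $a$ is at most $4^R$ times its maximum on the circle. For $\zeta$ on the circle and every eigenvalue $\lambda$ of $\hat A$, we have $|\zeta-\lambda|\le|a-\lambda|+5a\le6|a-\lambda|$. Consequently, $1\le24^R(5a\expn^{-a})^r$.
\end{proof}

In this example, Theorem \ref{thm:main} applies with $\eta=\sqrt r\,\expn^{-2a}$ and $L=\lceil4a\rceil$. For large $a$, the right-hand side of \eqref{mainbound} is below $\sqrt r\,\expn^{-a}$. Every model that satisfies \eqref{noenergy} and \eqref{mainbound} then has order at least an absolute constant times $rL$.

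This lower bound does not apply to models that violate \eqref{noenergy}. We do not know whether such models can achieve \eqref{mainbound} at order $\mathcal O(r)$ for all stochastic systems. Nor do we know whether the logarithm in \eqref{mainbound} and the dependence on $\mu$ in Corollary \ref{cor:full} are needed.

\end{document}
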